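# Honest Inference in Possibly Non-Invertible SVARMA Models without Restrictions on the Lag Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent non-Gaussian shocks identify the impulse responses and the root location of structural vector autoregressive moving average (SVARMA) models. We ask whether they also permit valid inference when nothing is known about the lag structure. The parameter space contains all square-summable transfer functions. The shock densities belong to a given family which is compact in total variation and has bounded fourth moments. We construct a confidence set whose coverage holds on this entire space in every sample size.

At a causal SVARMA model without zeros on the unit circle, the set shrinks to the true impulse responses (up to labels, signs and dates of the shocks) if the shock distributions are *irreducible*. This means that they cannot be reproduced non-trivially by weighted sums of shocks from the family and Gaussian noise. Otherwise no valid confidence set shrinks. Under a further rank condition on a parametric family, each response is located at rate $T^{-1/2}$ and the whole function at rate $T^{-1/4}$; for smooth densities the latter rate cannot be improved. Irreducibility also yields a test of invertibility which is valid for all lag orders and consistent against every such model whose non-invertibility is not a pure delay of shocks.

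For Student $t$ shocks with unknown degrees of freedom in a compact subinterval of $(4,\infty)$, all this is possible if and only if the degrees of freedom are pairwise distinct. If two of them coincide, no test of invertibility which is valid for all lag orders has power above its level.

**Keywords:** Non-invertibility, SVARMA models, non-Gaussianity, honest confidence sets, informational delays

**JEL classification:** C12, C14, C32

## 1 Introduction

Economic theory rarely says how many lags an impulse response function (IRF) has, or whether the shocks can be recovered from present and past data. Non-Gaussianity has emerged as an answer to the second difficulty. With independent non-Gaussian shocks, the moving average representation is essentially unique (Chan and Ho, 2004). This underlies the estimators of Gouriéroux, Monfort and Renne (2020) and Velasco (2022, 2023), and the invertibility test of Chen, Choi and Escanciano (2017). Funovits (2020) parametrises the number of roots inside the unit circle by Wiener–Hopf partial indices, admits informational delays, and proposes to treat root location as a testable restriction.

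These procedures are justified for given lag orders. So is the identification-robust inference of Hoesch, Lee and Mesters (2024). Autoregressive sieves (Lewis and Reinsel, 1985) and local misspecification analysis (Montiel Olea et al., 2024) admit infinitely many lags, but require the neglected part to vanish at some rate. Without such restrictions, the best-known results are negative. Sims (1972), Faust (1999) and Pötscher (2002) exhibit ill-posed inference problems in unrestricted lag distributions. Bickel and Bühlmann (1996, 1997) show that linear processes have a very large closure; see also Bertanha and Moreira (2020).

In this article we determine when non-Gaussianity resolves the first difficulty as well. Identifiability is not enough. Consider a bivariate MA($q$) process whose two shocks have the same non-Gaussian distribution. Replace $\varepsilon_{2,t}$ by the distant echo $\varepsilon_{1,t-N}$, where $N\ge T+q$. The IRF changes drastically, yet the distribution of $T$ observations does not change at all. On the other hand, an echo which is added to a shock alters the distribution of that shock. It can therefore be detected even when its lag exceeds the sample size.

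We show that echoes are the only obstruction. Under the assumptions of Section 2, the results are the following.

1. A confidence set which is valid for all square-summable IRFs can shrink at a SVARMA model if and only if the shock distributions are irreducible (Theorem 1).
2. Under a rank condition, it attains the parametric rate for each impulse response and the rate $T^{-1/4}$ for the whole IRF. The latter is optimal for smooth densities (Theorem 2).
3. Under irreducibility, it gives a valid and asymptotically sharp lower confidence bound for the number of roots inside the unit circle, once pure delays are removed (Theorem 3).

Student $t$ shocks are the leading specification in Lanne, Meitz and Saikkonen (2017) and a special case in Funovits (2020). For them, irreducibility means that the degrees of freedom are pairwise distinct, and this is also necessary for testing invertibility (Corollary 1).

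Several ideas are borrowed. That matching the distribution of a non-Gaussian input forces a scalar filter to be a signed delay goes back to Benveniste, Goursat and Ruget (1980) and Donoho (1981). Limits of long filters, as in Lemmas 1 and 3, are studied by Bickel and Bühlmann (1997). Velasco (2022) uses characteristic functions to locate roots. The exponent $1/4$ is familiar from honest confidence balls in regression with known error variance (Li, 1989); here the family of shock distributions plays the role of that variance. Section 5 uses a coefficient bound of Horowitz (1978) and the generic absence of zeros in tall systems (Anderson and Deistler, 2008).

Section 2 introduces the model. Section 3 analyses when identifiability is stable. Section 4 constructs the confidence set and derives its size. Section 5 treats root location, and Section 6 concludes.

The symbol $z$ stands for a complex variable and for the lag operator, $\mathrm i$ for the imaginary unit, and $\iota_l$ for the $l$-th unit column vector. For a series $k(z)=\sum_{h\in\mathbb Z}k_hz^h$ with real matrix coefficients, $\|k\|_2^2$ is the sum of the squares of all entries and $\|k\|_1$ is the sum of their absolute values. The supremum of the operator norm on the unit circle is $\|k\|_\infty$. Total variation is abbreviated TV. Upper bounds on probabilities refer to outer probability, and lower bounds to inner probability.

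## 2 Model

We observe $y_1,\dots,y_T$, $T\ge2$, from the $n$-dimensional process
$$
y_t=k(z)\varepsilon_t=\sum_{h\in\mathbb Z}k_h\varepsilon_{t-h},\qquad k_h\in\mathbb R^{n\times n},\quad \|k\|_2<\infty . \tag{1}
$$
The variables $\varepsilon_{i,t}$ are independent across $i$ and $t$, and $\varepsilon_{i,t}$ has law $\nu_i$. The tuple $\nu=(\nu_1,\dots,\nu_n)$ belongs to a known family $\mathcal D$. We write $\theta=(k,\nu)$.

**Assumption 1.** All laws appearing in $\mathcal D$ have Lebesgue densities, mean zero, variance one and uniformly bounded fourth moments. The family $\mathcal D$ is compact in TV.

Nothing else is imposed on $k$: there is no bound on its order, its norm, its rate of decay or its inverse. Fix $\alpha\in(0,1)$. A confidence set $C_T$ is called *honest* if $P_\theta(k\in C_T)\ge1-\alpha$ for all $\theta$.

We evaluate the size of honest sets at SVARMA models. Throughout, $\theta^\circ=(k^\circ,\mu)$ has $\mu\in\mathcal D$ and
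$$
k^\circ(z)=a(z)^{-1}b(z),\qquad \det a(z)\ne0\ \text{ for }|z|\le1,\qquad \det b(z)\neq0\ \text{ for }|z|=1, \tag{2}
$$
where $a,b$ are polynomial matrices of unknown degrees. This is the model of Funovits (2020), with the static transmission matrix and the scales absorbed in $b$. Zeros inside the unit circle, including the origin, are allowed. The coefficients of $k^\circ$ and of its two-sided inverse $w=(k^\circ)^{-1}$ decay geometrically.

We write $P^\circ=P_{\theta^\circ}$. Constants $C$ may depend on $n,\mathcal D,\alpha,\theta^\circ$, but not on $T$ or $\theta$.

Let $\mathcal M$ be the group of matrices with exactly one non-zero entry in each row and column, this entry being of the form $\pm z^N$, $N\in\mathbb Z$. Passing from $(k,\varepsilon)$ to $(kM,M^{-1}\varepsilon)$ with $M\in\mathcal M$ only changes the labels, signs and dates of the shocks. We therefore measure errors by
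$$
d(k,k^\circ)=\inf_{M\in\mathcal M}\|kM-k^\circ\|_2,\qquad
\ell(k,k^\circ)=\inf_{M\in\mathcal M}\Big\{\|kM-k^\circ\|_2^2+\sup_h\frac{\|(kM-k^\circ)_h\|}{1+|h|}\Big\}.
$$

**Remark 1.** Fixing the partial indices does not fix the dates. For an invertible constant matrix $B$, the polynomials $B\operatorname{diag}(z,1)$ and $B\operatorname{diag}(1,z)$ have the same partial indices and generate the same law. Theorem 3 gives a condition under which no re-dating is needed.

## 3 Identifiability Analysis

### 3.1 Weighted Sums and Irreducibility

For $\nu\in\mathcal D$, a *$\nu$-sum* is a variable $\sum_{i=1}^n\sum_{m\ge1}c_{i,m}\xi_{i,m}$ with square-summable weights and independent $\xi_{i,m}\sim\nu_i$. The letter $Z$ denotes an independent standard normal variable.

**Lemma 1.** *Let Assumption 1 hold.*

*(a) Let $X^j$ be $\nu^j$-sums whose weights are ordered so that $|c^j_{i,m}|$ is non-increasing in $m$. If $\nu^j\to\nu$, $c^j_{i,m}\to c_{i,m}$ and $\operatorname{Var}X^j\to V<\infty$, then $X^j$ converges in law to $\sum c_{i,m}\xi_{i,m}+\sigma Z$, where $\sigma^2=V-\sum c_{i,m}^2$.*

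*(b) For each $\eta>0$ there is $c_\eta>0$ such that $P(X^2<c_\eta\operatorname{Var}X)\le\eta$ for all $\nu\in\mathcal D$ and all $\nu$-sums $X$.*

*(c) There is $c>0$ such that all these sums satisfy $|\mathbb Ee^{\mathrm isX}|\le\exp\{-c\min(1,s^2\operatorname{Var}X)\}$.*

*Proof.* (a) The terms with $m\le L$ converge in law. The others have weights $O(L^{-1/2})$ and bounded third moments. For fixed $s$, the characteristic function of their sum thus differs by $O(L^{-1/2})$ from that of a normal variable with the same variance. Let $j\to\infty$ and then $L\to\infty$.

(b) Otherwise there are sums of variance one with $P(|X^j|<1/j)>\eta$. By compactness and a diagonal argument, (a) applies to a subsequence. The limit has an atom at zero. It also has a density, because $\sigma$ or some weight is non-zero. This is a contradiction.

(c) Let $\varphi$ be the characteristic function of a single shock. The moment bound gives $|\varphi(s)|\le e^{-cs^2}$ for $|s|\le s_0$, uniformly over $\mathcal D$. The number $\sup_{|s|\ge s_0}|\varphi(s)|$ is less than one and is continuous in TV, so it is uniformly less than one. Hence $|\varphi(s)|\le e^{-c\min(1,s^2)}$. Multiply these bounds. ∎

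A *decomposition* of $\mu$ consists of one $\nu\in\mathcal D$ and numbers $c_{l,i,m},\sigma_l$ such that
$$
\sum_{i=1}^n\sum_{m\ge1}c_{l,i,m}\xi_{i,m}+\sigma_lZ\ \sim\ \mu_l,\qquad l=1,\dots,n. \tag{3}
$$
Necessarily $\sum_{i,m}c_{l,i,m}^2+\sigma_l^2=1$. The decomposition is *trivial* if there is a permutation $\pi$ such that, for every $l$, some $c_{l,\pi(l),m}$ equals $\pm1$. We call $\mu$ *irreducible* if all its decompositions are trivial, and *reducible* otherwise. A Gaussian component makes $\mu$ reducible, and so do two equal components.

For a $1\times n$ filter $v$ with $\|v\|_1<\infty$, put $\varphi_\theta(v)=\mathbb E_\theta\exp\{\mathrm i\,v(z)y_t\}$ and $\varphi^\circ=\varphi_{\theta^\circ}$. Let $\mathcal V$ be the countable set of such filters with finitely many non-zero coefficients, all rational. The next result is a stable version of identifiability.

**Proposition 1.** *Let Assumption 1 hold and let $\mu$ be irreducible. Suppose that $\theta^j=(k^j,\nu^j)$ satisfies $\varphi_{\theta^j}(v)\to\varphi^\circ(v)$ for all $v\in\mathcal V$. Then there are $M^j\in\mathcal M$ such that $\|wk^jM^j-I_n\|_2\to0$, and such that under $\nu^j$ the law of the $l$-th component of $(M^j)^{-1}\varepsilon_t$ tends to $\mu_l$ in TV. In particular, $d(k^j,k^\circ)\to0$.*

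*Proof.* It suffices to obtain the conclusion along a subsequence of any given subsequence.

Choose a rational $s>0$ with $|\varphi^\circ(s\iota_l')|>e^{-c}$ for all $l$, where $c$ is from Lemma 1(c). That lemma gives $\operatorname{Var}_{\theta^j}(y_{l,t})<s^{-2}$ for large $j$, so $\|k^j\|_2$ is bounded. Since
$$|\varphi_\theta(v)-\varphi_\theta(\tilde v)|\le\|v-\tilde v\|_1\|k\|_2,$$
the convergence extends to all absolutely summable $v$, and in particular to multiples of the rows of $w$. With $G^j=wk^j$, the $l$-th component of $G^j(z)\varepsilon_t$ therefore converges in law to $\mu_l$.

Order the coefficients of each entry $G^j_{li}$ by modulus. Pass to a subsequence along which they converge, as do $\nu^j$ and the norms of the rows. Lemma 1(a) yields a decomposition (3) and shows that the row norms tend to one. The decomposition is trivial. Thus one coefficient of $G^j_{l,\pi(l)}$ tends to $\pm1$, the rest of row $l$ tends to zero in norm, and $\mu_l$ is the law of $\pm\xi_{\pi(l),1}$. Let $(M^j)^{-1}$ consist of the $n$ corresponding signed powers of $z$. ∎

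### 3.2 Approximation by Echoes

We now show that every decomposition can be realised approximately within the model.

**Lemma 2.** *Fix shock laws with densities, mean zero and finite variances. If $\|k^j-k\|_2\to0$ and the sample $Y=(y_1',\dots,y_T')'$ has a non-singular covariance matrix under $k$, then its law under $k^j$ tends in TV to its law under $k$.*

*Proof.* Choose $nT$ shocks $\xi$ which enter $Y$ through an invertible matrix $A$. Then $Y=A\xi+R$ and $Y^j=A^j\xi+R^j$, where $A^j\to A$, $R^j\to R$ in mean square, and $(R,R^j)$ is independent of $\xi$. The density of $A\xi+r$ depends continuously in $L^1$ on $(A,r)$. Condition on $(R,R^j)$ and use bounded convergence. ∎

**Lemma 3.** *Let Assumption 1 hold and $\nu\in\mathcal D$. Let $\tilde\mu_l$ be the law of a variable as on the left of (3), with any variance $V_l\in(0,\infty)$. Fix $T$, an index $i_0$ and $\eta>0$. There are $L\ge1/\eta$ and polynomial matrices $\bar k,G$ with the following properties.*

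*(a) The samples generated by $(\bar kG,\nu)$ and $(k^\circ,\tilde\mu)$ are within $\eta$ in TV, and the first has a non-singular covariance matrix.*

*(b) Apart from zeros, the coefficients of $G_{li}$ are $c_{l,i,1},\dots,c_{l,i,L}$ and, if $i=i_0$, another $L$ numbers of modulus at most $(V_l/L)^{1/2}$. Row $l$ of $G$ has squared norm $V_l$.*

*(c) $d(\bar kG,k^\circ)\ge\|w\|_\infty^{-1}\inf_{M\in\mathcal M}\|G-M\|_2-\eta\|G\|_2$.*

*Proof.* Let $\bar k$ be the truncation of $k^\circ$ at lag $q$. For large $q$, we have $\|\bar k-k^\circ\|_\infty\le\eta$ and $\bar k$ is invertible on the unit circle. By Lemma 2, we may also assume that the samples from $(\bar k,\tilde\mu)$ and $(k^\circ,\tilde\mu)$ are within $\eta/2$. Fix such a $q$.

In row $l$ of (3), keep the terms with $m\le L$. Replace all the others, including $\sigma_lZ$, by an equally weighted sum of $\xi_{i_0,L+1},\dots,\xi_{i_0,2L}$ with the same variance. Denote the new weights by $c^L_{l,i,m}$ and the new law by $\mu_l^L$.

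Then $\mu_l^L\to\tilde\mu_l$ in TV. If some $c_{l,i,m}\neq0$, this holds because convolution with a fixed density turns weak convergence into TV convergence. Otherwise it is the theorem of Prokhorov (1952): standardised sums of i.i.d. variables with a density and finite variance converge to the normal law in TV. The sample from $\bar k$ involves only $T+q$ dates of shocks. For large $L$, the samples from $(\bar k,\mu^L)$ and $(\bar k,\tilde\mu)$ are therefore within $\eta/2$.

Put $N=T+q$ and $G_{li}(z)=\sum_mc^L_{l,i,m}z^{N(nm+l)}$. Over $N$ consecutive dates, the components of $G(z)\varepsilon_t$ involve disjoint sets of shocks. They are thus independent with laws $\mu_l^L$, and $(\bar kG,\nu)$ generates exactly the same sample law as $(\bar k,\mu^L)$. This proves (a) and (b). Part (c) follows from $\|k^\circ(GM-I_n)\|_2\ge\|w\|_\infty^{-1}\|G-M^{-1}\|_2$. ∎

### 3.3 Known Densities and Student Densities

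For rates of convergence, we need Gaussian noise to be distinguishable, to first order, from changes of scale and shape. Let $\mathcal F$ consist of the laws appearing in $\mathcal D$ and their reflections. Their characteristic functions are within $1/2$ of one on $[-1,1]$. The principal logarithms $\psi$ are therefore defined there and have three uniformly bounded derivatives, with $\psi(0)=\psi'(0)=0$ and $\psi''(0)=-1$.

**Assumption 2.** For each $l$, the members of $\mathcal F$ in a TV neighbourhood of $\mu_l$ are indexed by a parameter $\lambda$ in a subset of $\mathbb R^{d_l}$, $d_l\ge0$. The value $\lambda=0$ corresponds to $\mu_l$, and convergence to $\mu_l$ implies $\lambda\to0$. Uniformly in $|s|\le1$,
$$
\psi_{l,\lambda}(s)=\psi_{l,0}(s)+\lambda'\dot\psi_l(s)+o(|\lambda|),\qquad \psi_{l,\lambda}'(s)=\psi_{l,0}'(s)+O(|\lambda|).
$$
The functions $s^2$, $s\psi_{l,0}'(s)$ and the components of $\dot\psi_l(s)$ are linearly independent over $\mathbb R$ on $[-\tfrac14,\tfrac14]$.

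An index $i$ is *idle* in (3) if $c_{l,i,m}=0$ for all $l,m$. A decomposition with an idle index is non-trivial.

**Proposition 2.** *(a) Let $\mathcal D=\{\mu\}$ satisfy Assumption 1. Then $\mu$ is irreducible if and only if no $\mu_l$ is the law of a weighted sum of independent copies of the other shocks and a Gaussian variable.*

*(b) Let $\mathcal D$ consist of all tuples of standardised Student laws with degrees of freedom in a compact subinterval of $(4,\infty)$. Then Assumption 1 holds, and $\mu$ is irreducible if and only if its degrees of freedom are pairwise distinct.*

*In both cases, Assumption 2 holds at every irreducible $\mu$, and every reducible $\mu$ has a decomposition with an idle index.*

*Proof.* (a) If $\mu_l$ has such a representation, use it in row $l$ and represent the other shocks by themselves. The index $l$ is then idle.

Conversely, a non-trivial decomposition has a row with $\varrho=\max_m|c_{l,l,m}|<1$. Substitute this row into itself repeatedly, using fresh variables for each copy of $\mu_l$. At the $j$-th stage, all copies of $\mu_l$ have weights of modulus at most $\varrho^j$. Along a subsequence, Lemma 1(a) gives a representation of $\mu_l$ without such copies.

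Assumption 2 holds with $d_l=0$, since $\mathcal F$ is finite. Indeed, dependence of $s^2$ and $s\psi'_{l,0}$ would give $\psi_{l,0}(s)=-s^2/2$ near zero. Then $\mu_l$ would be Gaussian and $\mu$ reducible.

(b) Compactness follows from Scheffé's lemma. The density proportional to $(1+x^2)^{-\beta-1}$ has $2\beta+1$ degrees of freedom. By the standard integral for the Bessel function $K_{\beta+1/2}$, the logarithm of its characteristic function is, for $s\geq0$,
$$
\Psi_\beta(s)=-s+\log I_\beta(s),\qquad I_\beta(s)=\frac1{\Gamma(2\beta+1)}\int_0^\infty e^{-x}x^\beta(x+2s)^\beta\,dx\ \ge1 .
$$
Factoring out $(2s)^\beta$ shows that, as $s\to\infty$,
$$
\log I_\beta(s)=\beta\log s+O(1),\qquad \partial_\beta\Psi_\beta(s)=\log s+O(1),\qquad s\Psi_\beta'(s)=-s+O(1). \tag{4}
$$

After rescaling, one row of (3) reads $\Psi_\beta(s)=\sum_m\Psi_{\beta_m}(x_ms)-\sigma^2s^2/2$ with $x_m>0$. All terms are non-positive. Keeping finitely many, dividing by $s$ and letting $s\to\infty$ gives $\sigma=0$ and $\sum x_m\le1$. Consequently
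$$
\sum_m\log I_{\beta_m}(x_ms)=\log I_\beta(s)-\Big(1-\sum_mx_m\Big)s\le\log I_\beta(s).
$$
The terms on the left are non-negative, so (4) yields $\sum\beta_m\le\beta$. An independent summand has every finite absolute moment that the sum has, so $\beta_m\ge\beta$. Hence there is exactly one term, and it has $\beta_m=\beta$.

If the degrees of freedom are distinct, different rows must use different indices $i$, and the decomposition is trivial. If $\mu_l=\mu_{l'}$ with $l\ne l'$, both rows can use the index $l'$, which leaves $l$ idle.

Finally, the standardised law has $\psi(s)=\Psi_\beta(\sqrt{2\beta-1}\,|s|)$. Take for $\lambda$ the deviation of $\beta$ from its true value. The expansions in Assumption 2 follow by differentiating the density under the integral sign. A linear relation on $(0,\frac14]$ extends analytically to all $s>0$, and amounts to a relation between $s^2$, $s\Psi_\beta'$ and $\partial_\beta\Psi_\beta$. By (4), these functions grow at three different rates, so the relation is trivial. ∎

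## 4 Honest Confidence Sets

### 4.1 Construction

Enumerate $\mathcal V=\{v^{(1)},v^{(2)},\dots\}$; it contains zero. For $\tau=(r,r',h)\in\mathbb N^2\times\mathbb Z$, put
$$
v_\tau=v^{(r)}+z^hv^{(r')},\qquad p_\tau=\tfrac13\,2^{-r-r'}(1+|h|)^{-2},
$$
so that $\sum p_\tau<1$. Call $\tau$ *usable* if $v_\tau(z)y_t$ can be computed from the sample for at least $T/2$ dates. Let $\hat\varphi_\tau$ be the average of $\exp\{\mathrm i\,v_\tau(z)y_t\}$ over these dates (equal to one if $v_\tau=0$), and let $s_{\theta,\tau}^2$ be its variance under $\theta$.

A candidate with a tall spectral peak may have a large $s_{\theta,\tau}$. Two further statistics exclude such candidates. For $\omega\in2\pi\mathbb Z/T$ and $1\le N\le T$, let
$$
J_l(\omega)=T^{-1/2}\sum_{t=1}^Ty_{l,t}e^{-\mathrm i\omega t},\qquad S_{l,N}=T^{-1/2}\sum_{t=1}^Ny_{l,t}.
$$
Put $A_\theta=\max_{l,\omega}\mathbb E_\theta|J_l(\omega)|^2$ and $B_\theta=\max_{l,N}\mathbb E_\theta S_{l,N}^2$. With $c_*=c_{\alpha/3}/2$ from Lemma 1(b), we *accept* $\theta$ if
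$$
\begin{gathered}
|\hat\varphi_\tau-\varphi_\theta(v_\tau)|\le s_{\theta,\tau}\sqrt{3/(\alpha p_\tau)}\quad\text{for all usable }\tau,\\
\max_{l,\omega}|J_l(\omega)|^2\ge c_*A_\theta,\qquad \max_{l,N}S_{l,N}^2\ge c_*B_\theta .
\end{gathered} \tag{5}
$$
The set $\hat C_T$ consists of all $k$ such that $(k,\nu)$ is accepted for some $\nu\in\mathcal D$. It involves no lag order and no bandwidth.

### 4.2 Coverage and Consistency

**Lemma 4.** *Let Assumption 1 hold and let $\tau$ be usable. Let $\Gamma$ be the covariance matrix under $\theta$ of the variables $X_t=v_\tau(z)y_t$ entering $\hat\varphi_\tau$, and let $U$ be the vector with entries $e^{\mathrm iX_t}$. Then*
$$
s_{\theta,\tau}^2\le C\big\{T^{-2}\,\mathbb E_\theta U^*\Gamma U+T^{-1}\|v_\tau\|_1^4\|k\|_2^4\big\}. \tag{6}
$$
*Moreover, $\|\Gamma\|_{\rm op}\le C\|v_\tau\|_1^2A_\theta$ and $\|k\|_2^2\le CA_\theta$.*

*Proof.* Write $X_t=\sum_\gamma u_{t,\gamma}\varepsilon_\gamma$, where $\gamma$ runs over components and dates, and put $F=\sum_te^{\mathrm iX_t}$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) states that $\operatorname{Var}F\le\sum_\gamma\mathbb E|F-F_\gamma|^2$ whenever $F_\gamma$ does not depend on $\varepsilon_\gamma$. It extends to countably many variables by martingale convergence.

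Let $H_\gamma=\sum_tu_{t,\gamma}e^{\mathrm iX_t}$ and $V_\gamma=\sum_tu_{t,\gamma}^2$. Define $F_\gamma$ and $H^0_\gamma$ by setting $\varepsilon_\gamma=0$ in $F$ and $H_\gamma$. Then
$$
|F-F_\gamma-\mathrm i\varepsilon_\gamma H^0_\gamma|\le\varepsilon_\gamma^2V_\gamma/2,\qquad |H_\gamma-H_\gamma^0|\le|\varepsilon_\gamma|V_\gamma .
$$
As $H^0_\gamma$ is independent of $\varepsilon_\gamma$, we obtain $\mathbb E|F-F_\gamma|^2\le4\mathbb E|H_\gamma|^2+CV_\gamma^2$. Now $\sum_\gamma|H_\gamma|^2=U^*\Gamma U$. Also $V_\gamma\le\operatorname{Var}X_t\le\|v_\tau\|_1^2\|k\|_2^2$ and $\sum_\gamma V_\gamma\le T\operatorname{Var}X_t$. This proves (6).

Let $m_l$ be the spectral measure of $y_{l,t}$, and let $I_\omega$ be the arc of length $2\pi/T$ centred at $\omega$. The Fejér kernel is at least $4T/\pi^2$ on this arc, so $m_l(I_\omega)\le CA_\theta/T$. For $P(x)=\sum_{t=1}^Tc_te^{\mathrm itx}$ we have
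$$
\sum_\omega\sup_{I_\omega}|P|^2\le\int_0^{2\pi}\Big(\frac T{2\pi}|P|^2+2|P||P'|\Big)dx\le CT\sum_t|c_t|^2 .
$$
Hence $\operatorname{Var}\sum_tc_ty_{l,t}=\int|P|^2dm_l\le CA_\theta\sum|c_t|^2$. The covariance matrix of the whole sample thus has operator norm at most $CA_\theta$, which implies both remaining claims. ∎

**Theorem 1.** *Let Assumption 1 hold. The set $\hat C_T$ is honest for every $T$. For every $\theta^\circ=(k^\circ,\mu)$ as in (2), the following alternative holds.*

*(a) If $\mu$ is irreducible, then $\sup_{k\in\hat C_T}d(k,k^\circ)\to0$ in $P^\circ$-probability.*

*(b) If $\mu$ is reducible, there is $c>0$ such that, for every $T$ and every honest set $C_T$,*
$$P^\circ\big(d(k,k^\circ)\ge c\text{ for some }k\in C_T\big)\ge1-\alpha .$$

*Proof.* Under $\theta$, the first condition in (5) fails with probability at most $\alpha/3$ by Chebyshev's inequality. For the second, take $(l,\omega)$ attaining $A_\theta$. The real or imaginary part of $J_l(\omega)$ is a $\nu$-sum with variance at least $A_\theta/2$, so Lemma 1(b) bounds the failure probability by $\alpha/3$. The third condition is treated in the same way. This proves honesty.

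(a) Symmetrisation and the sub-Gaussian maximal inequality, applied conditionally on the shocks, give
$$\mathbb E\max_\omega\Big|\sum_{t=1}^T\varepsilon_{i,t}e^{-\mathrm i\omega t}\Big|\le C\sqrt{T\log T}.$$
Since $\|k^\circ\|_1<\infty$, it follows that $\max|J_l(\omega)|^2=O_{P^\circ}(\log T)$. Likewise, Doob's inequality gives $\max S_{l,N}^2=O_{P^\circ}(1)$. Chebyshev's inequality controls $\hat\varphi_\tau-\varphi^\circ(v_\tau)$ simultaneously in $\tau$.

Thus, for each $\eta>0$, there is $L$ such that with $P^\circ$-probability at least $1-\eta$ every accepted $\theta$ satisfies
$$
A_\theta\le L\log T,\qquad B_\theta\le L,\qquad
|\varphi_\theta(v_\tau)-\varphi^\circ(v_\tau)|\le L\,\frac{s_{\theta,\tau}+s_{\theta^\circ,\tau}}{\sqrt{p_\tau}}\quad(\tau\text{ usable}). \tag{7}
$$
The set $\Theta_T(L)$ defined by (7) is not random. Here and in Theorems 2(a) and 3(a), it therefore suffices to consider arbitrary sequences $\theta^T\in\Theta_T(L)$ with $L$ fixed.

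Along such a sequence, Lemma 4 gives $s^2_{\theta^T,\tau}=O(\log^2T/T)$ for fixed $\tau$. It also gives $s^2_{\theta^\circ,\tau}=O(1/T)$, because $A_{\theta^\circ}$ is bounded. Hence $\varphi_{\theta^T}\to\varphi^\circ$ on $\mathcal V$, and Proposition 1 applies.

(b) Take a non-trivial decomposition. There is $\epsilon\in(0,\frac12]$ such that each permutation $\pi$ has a row $l$ with $\max_m|c_{l,\pi(l),m}|\le1-\epsilon$. Apply Lemma 3 with $\tilde\mu=\mu$ and $\eta\le1/4$. By part (b) of that lemma, $\|G-M\|_2\ge\epsilon$ for all $M\in\mathcal M$. By part (c), $d(\bar kG,k^\circ)\ge c:=\epsilon/(2\|w\|_\infty)$ for small $\eta$. By part (a) and honesty, $P^\circ(\bar kG\in C_T)\ge1-\alpha-\eta$. Let $\eta\to0$. ∎

### 4.3 Rates

**Theorem 2.** *Let Assumption 1 hold and let $\theta^\circ$ be as in (2).*

*(a) If $\mu$ is irreducible and Assumption 2 holds, then*
$$\sup_{k\in\hat C_T}\ell(k,k^\circ)=O_{P^\circ}(T^{-1/2}).$$
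*Thus, after relabelling and re-dating, all members of $\hat C_T$ are within $O_{P^\circ}(T^{-1/2})$ of $k^\circ$ at each fixed horizon, and within $O_{P^\circ}(T^{-1/4})$ in the norm $\|\cdot\|_2$.*

*(b) Suppose that each $\mu_l$ has a positive $C^2$ density $f_l$ with $\int\{(f_l')^2+(f_l'')^2\}/f_l<\infty$. For each $\eta>0$ there is $c>0$ such that, for every $T$ and every honest set $C_T$,*
$$P^\circ\big(d(k,k^\circ)\ge cT^{-1/4}\text{ for some }k\in C_T\big)\ge1-\alpha-\eta .$$

*Proof of (a).* Let $\theta=\theta^T\in\Theta_T(L)$. Relabel and re-date its shocks as in Proposition 1, which does not change the law of $y$. Then $G=wk=I_n+E$ with $\|E\|_2\to0$, and the shocks have parameters $\lambda_l\to0$. Put
$$
e=\|E\|_2^2+\sum_l|\lambda_l|+\sup_h\frac{\|E_h\|}{1+|h|}.
$$
Since $k-k^\circ=k^\circ E$ and $k^\circ$ decays geometrically, $\ell(k,k^\circ)\le Ce$. We show that $e=O(T^{-1/2})$. All statements below are for large $T$.

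For a row filter $u$ with $\|u\|_1\le3/4$, define
$$
\Delta(u)=\sum_{i,h}\big\{\psi_{i,\lambda_i}\big((uG)_{h,i}\big)-\psi_{i,0}(u_{h,i})\big\}.
$$
All arguments lie in $[-1,1]$, and $\exp\Delta(u)=\varphi_\theta(uw)/\varphi^\circ(uw)$. Uniformly in such $u$, the denominator is bounded away from zero and $|\Delta(u)|\le C(\|E\|_2+\sum|\lambda_l|)\to0$. Therefore
$$
|\Delta(u)|\le C|\varphi_\theta(uw)-\varphi^\circ(uw)|. \tag{8}
$$

*Step 1: filters which isolate one or two shocks control $e$.* Let $\delta_l$ be the sum of squares of all coefficients in row $l$ of $E$ except $E_{0,ll}$. Put $e_0=\sum_l(|E_{0,ll}|+|\lambda_l|+\delta_l)$, so that $\|E\|_2^2\le e_0$. Using $\psi(x)=-x^2/2+O(|x|^3)$ for the small coefficients, we find for $|s|\le1/4$ that
$$
\Delta(s\iota_l')=E_{0,ll}\,s\psi_{l,0}'(s)+\lambda_l'\dot\psi_l(s)-\delta_ls^2/2+o(e_0).
$$
The functions in Assumption 2 remain linearly independent on some finite set $S\subset[-\frac14,\frac14]$. Hence $e_0\le C\max_{l,\,s\in S}|\Delta(s\iota_l')|$.

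Next let $u=s\iota_l'+tz^h\iota_m'$, where $s,t\in[-\frac14,\frac14]$ and $(m,h)\ne(l,0)$. Apart from those at the positions $(l,0)$ and $(m,h)$, the coefficients of $uG$ have a sum of squares of order $e_0$. Uniformly in $h$,
$$
\Delta(u)=t\psi_{l,0}'(s)E_{-h,ml}+s\psi_{m,0}'(t)E_{h,lm}+O(e_0).
$$
The function $\psi_{l,0}'(s)/s$ tends to $-1$ at zero and, by Assumption 2, is not identically $-1$. Enlarge $S$ so that it contains zero and, for each $l$, two non-zero points at which this function differs. Fix $t\ne0$ in $S$, divide the last display by $st$, and subtract its values at these two points. This eliminates $E_{h,lm}$ and bounds $E_{-h,ml}$. With the finite set $\mathcal U=\{s\iota_l':s\in S,\ l\le n\}$, we conclude that
$$
e\le C\sup_{u^0,u^1\in\mathcal U,\ h\in\mathbb Z}\frac{|\Delta(u^0+z^hu^1)|}{1+|h|}. \tag{9}
$$

*Step 2: fixed approximations of these filters suffice.* The filters $uw$ in (8) are unknown and need not belong to $\mathcal V$. Introduce the submultiplicative norm $\|u\|_*=\sum_h(1+|h|)\|u_h\|_1$. The derivative of $\Delta$ at $u$ in a direction $x$ is
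$$
\sum_{i,h}\big\{\psi'_{i,\lambda_i}((uG)_{h,i})-\psi'_{i,0}(u_{h,i})\big\}x_{h,i}+\sum_{i,h}\psi'_{i,\lambda_i}((uG)_{h,i})\,(xE)_{h,i}.
$$
Its modulus is at most a constant times
$$
\sum_{i,h}|(uE)_{h,i}||x_{h,i}|+\sum_{i,h}|u_{h,i}||(xE)_{h,i}|+\|x\|_1\sum_l|\lambda_l|+\|uE\|_2\|xE\|_2 .
$$
Let $u=u^0+z^hu^1$ with $\|u^0\|_*,\|u^1\|_*\le3/8$, and let $x=x^0+z^hx^1$. We have $\|E_j\|\le e(1+|j|)$ and $\|E\|_2^2\le e$. Moreover, $1+|j-j'\pm h|\le(1+|j|)(1+|j'|)(1+|h|)$. The derivative is therefore bounded by
$$
Ce(1+|h|)\big(\|x^0\|_*+\|x^1\|_*\big). \tag{10}
$$

Let $\rho\in(0,1/8)$. For each $u\in\mathcal U$, choose $v[u]\in\mathcal V$ with $\|v[u]k^\circ-u\|_*\le\rho$; this is possible because $\|w\|_*<\infty$. By (10), replacing $u^0,u^1$ by $v[u^0]k^\circ,v[u^1]k^\circ$ changes the right side of (9) by at most $C\rho e$, where $C$ does not depend on $\rho$. Fix $\rho$ so small that this is at most $e/2$. Together with (8), we obtain
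$$
e\le C\sup_{\tau\in\mathcal T}\frac{|\varphi_\theta(v_\tau)-\varphi^\circ(v_\tau)|}{1+|h|}.
$$
Here $\mathcal T$ contains all $h$, but only finitely many pairs $(r,r')$, and these do not depend on $T$. In particular, $\|v_\tau\|_1$ is bounded on $\mathcal T$. If $\tau\in\mathcal T$ is not usable, then $|h|\ge T/2-C$ and its contribution is $O(1/T)$. By (7),
$$
e\le C\Big(T^{-1/2}+\sup_{\tau\in\mathcal T\text{ usable}}s_{\theta,\tau}\Big). \tag{11}
$$

*Step 3: the variance is of order $1/T$.* As $\|k\|_2$ is bounded, Lemma 4 and (11) first give $e=O(\sqrt{\log T/T})$. To remove the logarithm, let $\tau\in\mathcal T$ be usable and put $u=v_\tau k^\circ$. Then $X_t=u(z)\varepsilon_t+R_t$ with $\mathbb ER_t^2\le Ce$. Let $U^0$ have entries $\exp\{\mathrm i\,u(z)\varepsilon_t\}$, and split
$$U=\mathbb EU^0+(U^0-\mathbb EU^0)+(U-U^0).$$
We bound the expected quadratic form in $\Gamma$ of each part.

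The first part is a constant vector with entries of modulus at most one. Its quadratic form is at most $\operatorname{Var}\sum_tX_t\le\|v_\tau\|_1^2TB_\theta\le CT$.

For the second part, the inequalities of Efron–Stein and Young give $\operatorname{Var}\sum_tc_tU_t^0\le\|u\|_1^2\sum_t|c_t|^2$. The covariance matrix of $U^0$ thus has bounded operator norm, and the expected quadratic form is at most $C\operatorname{tr}\Gamma\le CT$.

For the third part, it is at most $\|\Gamma\|_{\rm op}\sum_t\mathbb ER_t^2\le CTe\log T=o(T)$.

Hence $\mathbb EU^*\Gamma U\le CT$, uniformly over the usable $\tau\in\mathcal T$. Now (6) and (11) give $e=O(T^{-1/2})$. ∎

*Proof of (b).* Let $\delta\in(0,1)$, and let $\tilde\mu$ arise from $\mu$ by adding independent $\mathcal N(0,\delta)$ noise to the first shock. We claim that the samples from $(k^\circ,\mu)$ and $(k^\circ,\tilde\mu)$ are within $C(\sqrt T\delta+\sqrt\delta)$ in TV.

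Let $\phi_s$ be the $\mathcal N(0,s)$ density. By the heat equation and the Cauchy–Schwarz inequality,
$$
\int\big(\partial_s\sqrt{f_1*\phi_s}\big)^2=\frac1{16}\int\frac{(f_1''*\phi_s)^2}{f_1*\phi_s}\le\frac1{16}\int\frac{(f_1'')^2}{f_1}.
$$
The Hellinger distance between $\mu_1$ and $\tilde\mu_1$ is thus at most $C\delta$. Similarly, shifting $f_l$ by $r$ moves it by at most $C|r|$. Recall that squared Hellinger distances are subadditive over independent coordinates, and that the Hellinger distance bounds the TV distance.

Write the sample as $Y=A\xi+R$, where $\xi$ contains the shocks dated $1-q_0,\dots,T$. By (2), $\operatorname{Var}Y\ge c_0I$ with $c_0>0$ independent of $T$. Choose $q_0$, also independent of $T$, such that $\mathbb E\|R\|^2\le c_0/2$. Then $AA'\ge c_0I/2$. The perturbed sample can consequently be written as
$$A(\xi+\sqrt\delta\zeta+\sqrt\delta r)+R.$$
Here $\zeta$ contains the standardised noise dated $1-q_0,\dots,T$, and $Ar$ is the contribution of earlier noise, with $\mathbb E\|r\|^2\le1$. The four vectors $\xi,\zeta,r,R$ are independent. Removing $\zeta$ costs at most $C\sqrt T\delta$. Removing $r$, by conditioning on it, costs at most $C\sqrt\delta$. This proves the claim.

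Take $\delta=c_1T^{-1/2}$, with $c_1$ so small that the bound is at most $\eta/2$ for all $T$. Apply Lemma 3 to $\tilde\mu$ with $\nu=\mu$, $c_{l,l,1}=1$, $\sigma_1=\sqrt\delta$, all other weights zero, and $i_0=1$. The first row of $G$ has squared norm $1+\delta$ and largest coefficient one. Hence $\|G-M\|_2\ge\sqrt\delta$ for all $M\in\mathcal M$.

If the tolerance in Lemma 3 is small enough, then $d(\bar kG,k^\circ)\ge\sqrt\delta/(2\|w\|_\infty)$, and the samples from $(\bar kG,\mu)$ and $\theta^\circ$ are within $\eta$. Honesty at $(\bar kG,\mu)$ completes the proof. ∎

## 5 Root Location

### 5.1 Zeros and Delays

Call $k$ *causal* if $k_h=0$ for $h<0$. For such $k$, let $\operatorname{nz}(k)\in\{0,1,\dots,\infty\}$ be the number of zeros of $\det k$ in the open unit disc, counted with multiplicity. For $k^\circ$, it equals the sum of the partial indices of $b$. Every invertible model has $\operatorname{nz}(k)=0$. A *level $\alpha$ test of invertibility* is a test which rejects with probability at most $\alpha$ whenever $k$ is causal, $\operatorname{nz}(k)=0$ and $\nu\in\mathcal D$.

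Theorem 1 does not by itself control $\operatorname{nz}$. A candidate may be close to $k^\circ$ delayed by $N$ periods, with $N\to\infty$. It then tends to zero inside the disc, and Hurwitz's theorem gives no information. We use the following result instead; see also Martín et al. (2015).

**Proposition 3** (Horowitz, 1978). *If $f(z)=\sum_{h\ge0}f_hz^h$ satisfies $0<|f(z)|\le1$ on the open unit disc, then for all $h\ge1$,*
$$|f_h|\le1-\frac1{3\pi}+\frac4\pi\sin\frac1{12}<1 .$$

For the standard facts on the Hardy spaces $H^p$ used next, see Duren (1970, Chapter 2).

**Lemma 5.** *Let $D$ be rational, without poles in the closed disc or zeros on the circle, and with $m$ zeros in the disc. Let $0<p\le1$, and let $D_j\in H^p$ have at most $m'<\infty$ zeros in the disc. If $z^{-N_j}D_j\to D$ in $L^p$ of the circle for integers $N_j$, then $N_j+m\le m'$ for all large $j$.*

*Proof.* Otherwise, pass to a subsequence with $N_j+m>m'$. Write $D=WO$, where $W$ is a Blaschke product of degree $m$ and $O$ has no zeros or poles in the closed disc. Write $D_j=W_jOH_j$, where $W_j$ is the Blaschke product formed from the zeros of $D_j$. Then $H_j\in H^p$ has no zeros.

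Along a further subsequence, the zeros of $W_j$ converge in the closed disc. A factor whose zero tends to the circle converges almost everywhere to a constant of modulus one. Hence $W_j\to W_\infty$ almost everywhere on the circle, where $W_\infty$ is a Blaschke product of degree at most $m'$.

We first make $H_j$ bounded. Let $Q_j$ be the outer function with boundary modulus $1/\max(1,|H_j|)$ and $Q_j(0)>0$. We have $|H_j|\to1$ in $L^p$ and $\log^+x\le|x-1|^p/p$. Thus $\log Q_j(0)$, which is the mean of $-\log^+|H_j|$, tends to zero. It follows that $\|Q_j-1\|_2^2\le2-2Q_j(0)\to0$.

The function $f_j=H_jQ_j\in H^p$ has no zeros and has boundary modulus at most one, so $0<|f_j|\le1$ in the disc. On the circle, $z^{-N_j}f_j\to W/W_\infty$ in measure.

We now remove the Blaschke factors. For $L\ge1$ and $\zeta=e^{2\pi\mathrm i/L}$, put $F_j(z)=\prod_{r=1}^Lf_j(\zeta^rz)$. Again $0<|F_j|\le1$. For $|x|<1$,
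$$
\prod_{r=1}^L\frac{\zeta^rz-x}{1-\bar x\zeta^rz}=\pm\frac{z^L-x^L}{1-\bar x^Lz^L}=\pm z^L\big(1+O(|x|^L)\big)
$$
uniformly on the circle. Let $g=m-\deg W_\infty\ge m-m'$. By bounded convergence, the coefficient of $z^{L(N_j+g)}$ in $F_j$ has modulus tending to one, if first $j\to\infty$ and then $L\to\infty$. Since $N_j+g\ge1$, this contradicts Proposition 3. ∎

### 5.2 Counting Roots and Testing Invertibility

Define
$$\hat m_T=\inf\{\operatorname{nz}(k):k\in\hat C_T\text{ causal}\}.$$
We date the true shocks so that no column of $k^\circ_0$ is zero. This is achieved by dividing columns of $b$ by powers of $z$, and it does not change the law of $y$. The matrix $k_0^\circ$ may still be singular.

**Theorem 3.** *Let Assumption 1 hold. For every $T$ and every $\theta$ with causal $k$, we have $P_\theta(\hat m_T\le\operatorname{nz}(k))\ge1-\alpha$. In particular, rejecting when $\hat m_T\ge1$ is a level $\alpha$ test of invertibility. Let $\theta^\circ$ be as in (2), with no zero column in $k_0^\circ$.*

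*(a) If $\mu$ is irreducible, then $P^\circ(\hat m_T\ge\operatorname{nz}(k^\circ))\to1$. Moreover, for the causal members of $\hat C_T$ with $\operatorname{nz}(k)\le\operatorname{nz}(k^\circ)$, Theorem 1(a) and (under Assumption 2) Theorem 2(a) hold with $\mathcal M$ replaced by the constant signed permutation matrices.*

*(b) If $n\ge2$ and $\mu$ has a decomposition with an idle index, then for every $T$ the law of the sample under $\theta^\circ$ is a TV limit of laws generated by stable finite-order SVAR models with shock laws in $\mathcal D$. Every level $\alpha$ test of invertibility then has power at most $\alpha$ at $\theta^\circ$.*

*Proof.* The first claim follows from honesty.

(a) Consider $\theta^T\in\Theta_T(L)$ with causal $k^T$ and $\operatorname{nz}(k^T)\le\operatorname{nz}(k^\circ)$. Passing to a subsequence, let $\operatorname{nz}(k^T)=m'$ be constant. Proposition 1 gives $k^TM^T\to k^\circ$, where $M^T$ is a constant signed permutation matrix times $\operatorname{diag}(z^{-N_1},\dots,z^{-N_n})$. The integers $N_l$ depend on $T$. Since $k^T$ is causal and each column of $k_0^\circ$ is non-zero, eventually all $N_l\ge0$.

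By Hölder's inequality, $\det k^T\in H^p$ and $\pm z^{-\sum N_l}\det k^T\to\det k^\circ$ in $L^p$, where $p=\min(1,2/n)$. Lemma 5 yields, for large $T$,
$$\sum_lN_l+\operatorname{nz}(k^\circ)\le m'\le\operatorname{nz}(k^\circ).$$
Thus $m'=\operatorname{nz}(k^\circ)$ and all $N_l=0$, which proves both assertions.

(b) Suppose that the idle index is $n$, and apply Lemma 3 with $i_0=1$. Then $\bar kG=(K,0)$, where $K$ is an $n\times(n-1)$ polynomial matrix.

The complex $n\times(n-1)$ matrices of deficient rank form an algebraic set of codimension two. Hence the constant matrices $X$ for which $K(z)+X$ has deficient rank at some $z\in\mathbb C$ lie in an algebraic set of codimension at least one. We can thus choose an arbitrarily small real $X$ such that the maximal minors of $K+X$ have no common zero. By Bézout's identity, there is a real polynomial column $x$ with $\det(K+X,x)=1$.

For $\epsilon>0$, the matrix $\tilde k=(K+X,\epsilon x)$ has constant determinant $\epsilon$, so its inverse is polynomial. The system
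$$\tilde k(0)\tilde k(z)^{-1}y_t=\tilde k(0)\varepsilon_t$$
is a finite-order SVAR whose autoregressive determinant equals one. Choose first $X$ and then $\epsilon$ small. By Lemma 2, its sample law is arbitrarily close in TV to that of $(\bar kG,\nu)$. By Lemma 3, the latter is arbitrarily close to that of $\theta^\circ$. Rejection probabilities are continuous in TV, which gives the bound on power. ∎

**Corollary 1.** *Let $\mathcal D$ be one of the two families in Proposition 2. Let $\theta^\circ$ be as in (2), with no zero column in $k_0^\circ$ and $\operatorname{nz}(k^\circ)\ge1$. The following are equivalent:*

1. *$\mu$ is irreducible; in the Student case, the degrees of freedom are pairwise distinct.*
2. *Some sequence of honest confidence sets shrinks to $k^\circ$ in the distance $d$ under $P^\circ$.*
3. *Some sequence of level $\alpha$ tests of invertibility has power tending to one at $\theta^\circ$.*

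*If these statements hold, $\hat C_T$ has the rates of Theorem 2(a). If they fail, every level $\alpha$ test of invertibility has power at most $\alpha$ at $\theta^\circ$, for every $T$.*

*Proof.* Combine Proposition 2 with Theorems 1–3. The only case not covered is $n=1$ with reducible $\mu$. Then $\mu$ is Gaussian, and the invertible spectral factor generates the same law as $k^\circ$. ∎

### 5.3 Further Remarks

**Remark 2.** Theorem 3(a) also applies to conventional SVAR analysis. Intersect $\hat C_T$ with the causal invertible models. The result is honest for autoregressions of all finite and infinite orders. Suppose that the true model is an invertible SVARMA, that $\mu$ is irreducible and that Assumption 2 holds. The intersection then locates each conventionally dated response at rate $T^{-1/2}$, up to labels and signs.

**Remark 3.** Identically distributed non-Gaussian components are one of the two sufficient conditions for identifiability in Chan and Ho (2004) and Funovits (2020). For $n\ge2$, they are a case in which inference without lag restrictions is impossible. There is no conflict with results for fixed orders, because the approximating transfer functions have lags longer than the sample.

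## 6 Conclusion and Future Research

For independent shocks from a given compact family, irreducibility is necessary and sufficient for informative inference on impulse responses without any restriction on the lag structure. Under a rank condition, individual responses are located at the parametric rate. Irreducibility also makes root location testable, and for known or Student densities it is necessary for this.

The price is distributional: coverage requires independence and a correctly specified family $\mathcal D$. The rates are pointwise in the true SVARMA model. They do not cover long-run multipliers $k(1)$, which are not continuous in $\|\cdot\|_2$. The set $\hat C_T$ is defined by inverting tests over an infinite-dimensional space, and we do not provide an efficient algorithm for computing it. Finally, for general families, we have not determined whether invertibility is testable when $\mu$ is reducible but has no decomposition with an idle index.
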